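\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\epsvgd}{\varepsilon_{\mathrm{vgd}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\poly}{poly}

\title{Linear Convergence under Variational Gradient Dominance:\\
Possible with Three Decisions, Hard with Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy optimization converges linearly under completeness and coverage, while
the rates of \citet{skm} under the weaker variational gradient dominance (VGD)
condition are polynomial. We ask whether any efficient algorithm can close this
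gap. We take the MDP to be tabular and known, and the policy class to be an
explicit polytope, so that only computation is at issue. The answer depends on
the number of decisions in a trajectory.
\emph{(i)} With at most three decisions, an interior-point method converges
linearly under VGD alone.
\emph{(ii)} With four decisions, finding a near-optimal in-class policy is at
least as hard as the Sink-of-Verifiable-Line problem, even with VGD coefficient
one, zero error floor, two actions and constant coverage. Under cryptographic
assumptions, no efficient algorithm therefore converges linearly. The reduction
needs accuracy only inverse polynomial in the size of the instance and the
length of the line, so a quantitative version of the assumption excludes every
superpolynomial rate. In the language of optimization, gradient-dominated
cubics can be minimized over polytopes in polynomial time, and
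gradient-dominated quartics are hard to minimize over a cube.
\end{abstract}

\section{Introduction}
In agnostic reinforcement learning, an agent searches a policy class $\Pi$ that
need not contain an optimal policy. \citet{skm} develop a theory of this problem
for convex classes under \emph{variational gradient dominance} (VGD): the
suboptimality of a policy is at most $\nu$ times the best first-order
improvement available in $\Pi$, plus an error floor $\epsvgd$. The condition has
two familiar sources. It holds when $\Pi$ is complete and the start distribution
has good coverage, and it holds with $\nu=1$ when the value function is convex
on $\Pi$.

Both sources give more than VGD is known to give. Under completeness-type
conditions and coverage, policy mirror descent converges linearly
\citep{xiao,yuan,alfano}. Under convexity, the ellipsoid method does. In
contrast, every agnostic entry in Table~1 of \citet{skm} decays polynomially in
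the number of iterations $K$. The best is the $O(\nu^2/K)$ rate of Conservative
Policy Iteration (CPI; \citealp{kl}). These entries concern particular
first-order methods, which can be slow on convex problems too. So they leave open
a question about the assumption itself:
\begin{center}
\emph{Does VGD allow any efficient algorithm to converge linearly to the best
in-class policy?}
\end{center}
To separate this question from sampling error, we give the algorithm the whole
MDP and a list of inequalities defining $\Pi$. The updates of \citet{skm} are
then convex programs, and accuracy $\epsilon$ is reached in time polynomial in
$1/\epsilon$. We ask for time polynomial in $\log(1/\epsilon)$.

\subsection{Our contributions}
The relevant parameter is the \emph{decision depth}: the largest number of times
a trajectory can visit states at which members of $\Pi$ disagree.
Table~\ref{tab} summarizes the results.

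\paragraph{Hardness at depth four.}
Our main result (Theorem~\ref{thm:hard}) is a reduction from
Sink-of-Verifiable-Line (SVL) to instances that satisfy VGD with $\nu=1$ and
$\epsvgd=0$, the parameters of a convex function. The instances have two
actions, discount factor $1/2$, deterministic transitions and depth four. The
class is a state aggregation, and every occupancy measure is within a constant
factor of the start distribution. SVL is hard under cryptographic assumptions
\citep{bpr}, so this separates VGD computationally from both of its sources.

\paragraph{Linear convergence at depth three.}
At depth at most three we give an algorithm whose running time is polynomial in
the input length, $\nu$ and $\log(1/\epsilon)$ (Theorem~\ref{thm:easy}). It does
not need to know $\nu$ or $\epsvgd$, and it assumes no convexity, growth
condition or coverage. Hence four is the exact threshold for hardness.

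\paragraph{A hard quartic without spurious stationary points.}
Known reductions to low-degree polynomials ensure that every stationary point
encodes a solution. VGD asks for more. Every stationary point must be a global
minimizer, and a quantitative inequality must hold everywhere, including at
points that encode nothing. We build a quartic with these properties. The main
device is a quartic ``soft wall'' that replaces box constraints without creating
stationary points. Once the constraints are gone, enlarging the domain brings
$\nu$ down to one.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Assumption & Dependence of running time on $\epsilon$ & Source\\
\midrule
$\Pi$ complete & none & linear programming\\
$V$ convex on $\Pi$ & $\poly(\log(1/\epsilon))$ & ellipsoid method\\
VGD, any depth & $\poly(1/\epsilon)$ & \citet{skm}\\
\midrule
VGD, depth $\le3$ & $\poly(\log(1/\epsilon))$ & Theorem~\ref{thm:easy}\\
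VGD, depth $4$ & not $\poly(\log(1/\epsilon))$, if SVL is hard
 & Corollary~\ref{cor}(a)\\
VGD, depth $4$ & not $\epsilon^{-o(1)}$, if SVL needs time $T^{\Omega(1)}$
 & Corollary~\ref{cor}(b)\\
\bottomrule
\end{tabular}
\caption{Finding an $\epsilon$-optimal member of a polyhedral class in a known
MDP. Polynomial factors in the input length, $\nu$ and the effective horizon are
omitted. $T$ is the length of the SVL line.}
\label{tab}
\end{table}

\subsection{Related work}
\paragraph{Gradient dominance in policy optimization.}
Conditions of VGD type go back to \citet{akl}, \citet{br} and \citet{xiao}, and
were taken as the basic agnostic assumption by \citet{skm0,skm}. Variance
reduction improves the sample complexity under related conditions
\citep{abs,cpr}. Lower bounds under gradient dominance are known for samples
\citep{cpr} and for first-order queries \citep{mkt}. Such bounds do not address
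our question, since polynomially many exact evaluations determine a quartic.
Without VGD, optimization over restricted stochastic policies is NP-hard
\citep{vlb}.

\paragraph{Complexity of stationary points.}
\citet{hy} base the hardness of continuous local search on SVL. Finding a KKT
point is CLS-complete for explicit polynomials of degree five \citep{bab} and
even of degree two \citep{fghs}, and \citet{ah} prove hardness of approximating
unconstrained critical points. These are the closest results to
Theorem~\ref{thm:hard}. To our knowledge, none of them holds under a gradient
dominance promise with a small coefficient. The promise changes the problem: by
Theorem~\ref{thm:easy}, it makes degrees two and three tractable.

Our reduction borrows several tools. Reversible pebbling is due to
\citet{bennett} and was applied to SVL by \citet{akv} and \citet{bpr}. A
landscape that descends along a hidden line and sends all other points back to
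its start appears in \citet{hy}. We use an exact variant of the averaging trick
of \citet{dgp}, and gate penalties with decreasing weights
\citep{krentel,bab,fghs}. The soft wall is built from a repeated-squaring chain,
a standard source of doubly exponential behavior (see \citealp{ssw}).

\paragraph{Interior-point methods and low-degree polynomials.}
Our algorithm follows the barrier approach \citep{nn}. It was applied to
nonconvex quadratics by \citet{ye}, with polynomial dependence on $1/\epsilon$,
and to $P_*(\kappa)$ complementarity problems by \citet{kmny}, where $\kappa$
plays a role similar to $\nu$. Convex polynomials of any degree can be minimized
in polynomial time \citep{ssw}. \citet{az} find a threshold between degrees three
and four for a different task, deciding whether an unconstrained polynomial has
a local minimum.

\section{Preliminaries}
\paragraph{Discounted MDPs.}
An MDP $\mathcal M$ has finitely many states and actions, a transition kernel,
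costs $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and a start
distribution $\rho_0$. Let $H=1/(1-\gamma)$. A policy $\pi$ assigns an action
distribution $\pi_s$ to each state. Its value, which we minimize, is
$V(\pi)=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)\in[0,H]$, and its occupancy
measure is $\mu^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s)$. For a compact convex
class $\Pi$, let
\[
V^\star(\Pi)=\min_{\pi\in\Pi}V(\pi),\qquad
\gap(\pi)=\max_{\tilde\pi\in\Pi}\ip{\nabla V(\pi),\pi-\tilde\pi}.
\]

\begin{definition}[VGD]
The class $\Pi$ satisfies $(\nu,\epsvgd)$-VGD if
$V(\pi)-V^\star(\Pi)\le\nu\gap(\pi)+\epsvgd$ for all $\pi\in\Pi$.
\end{definition}
We use the same definition for any differentiable function on a compact convex
set. It is invariant under affine changes of coordinates. We assume $\nu\ge1$.

\subsection{Problem setup}
An \emph{instance} $I$ consists of rational tables describing $\mathcal M$ and
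rational linear constraints describing $\Pi$. Its bit length is $|I|$. We
consider \emph{proper} algorithms, which return a member of $\Pi$. For convex
classes, the algorithms of \citet{skm} are of this kind.

A \emph{decision state} is a state $s$ such that $\pi_s\ne\pi'_s$ for some
$\pi,\pi'\in\Pi$. The \emph{decision depth} is the maximum number of visits to
decision states along a feasible trajectory. A \emph{state aggregation} class is
given by a labeling of the nonterminal states. It consists of all policies that
use the same action distribution at equally labeled states, and a fixed action
at the terminal state.

If $\Pi$ is complete, that is, closed under greedy improvement, it contains a
policy that is optimal at every state. Two linear programs then solve the
instance: compute the optimal action values $Q^\star$, and minimize
$\sum_s\ip{Q^\star_s,\pi_s}$ over $\Pi$.

\begin{definition}[Sink-of-Verifiable-Line; \citealp{akv,bpr}]
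The input is a string $u_0$, an integer $T$ in binary, and Boolean circuits
$\mathsf{Next}$ and $\mathsf{Ver}$, of total length $n$. Let
$u_{j+1}=\mathsf{Next}(u_j)$. It is promised that for $0\le j\le T$, the circuit
$\mathsf{Ver}$ accepts $(j,u)$ if and only if $u=u_j$. The task is to output
$u_T$.
\end{definition}
Following the line takes time $\poly(n)T$. \citet{bpr} prove that if
indistinguishability obfuscation and injective one-way functions exist, both
with sub-exponential security, then no probabilistic polynomial-time algorithm
solves SVL.

\section{Policy optimization as polynomial optimization}
Decision depth corresponds to degree. We need both directions of this
correspondence.

\begin{lemma}\label{lem:poly}
If the decision depth is at most a constant $q$, then $V$ restricted to $\Pi$ is
a polynomial of degree at most $q$, computable in polynomial time.
\end{lemma}
\begin{proof}
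The probability of a finite trajectory is a constant times a product of action
probabilities, at most $q$ of which vary over $\Pi$. So $V$ is a limit of
polynomials of degree at most $q$ on $\Pi$, and is therefore such a polynomial.
Each value of $V$ is obtained from a linear system, and interpolation gives the
coefficients.
\end{proof}

\begin{lemma}\label{lem:mdp}
Let $F$ be a nonconstant rational polynomial of degree at most four on
$[-1,1]^D$, with coefficients bounded in absolute value by $Z$. In polynomial
time one can build an MDP with $S$ states, two actions, $\gamma=1/2$ and
deterministic transitions, and a state aggregation class
$\{\pi^x:x\in[-1,1]^D\}$ of depth at most four. The map $x\mapsto\pi^x$ is
affine,
\[
V(\pi^x)=\mathrm{const}+\frac{F(x)}{32Z(S-1)},\qquad\text{and}\qquad
\tfrac12\rho_0\le\mu^\pi\le4\rho_0\ \text{ for every policy }\pi.
\]
\end{lemma}
\begin{proof}
The actions are $\pm1$, and $\pi^x$ plays an action of mean $x_j$ at states
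labeled $j$. There is a cost-free absorbing state $\bot$. For each nonconstant
monomial $c\,x_{j_1}\cdots x_{j_e}$, create a gadget with states $(1,+1)$ and
$(h,\pm1)$ for $2\le h\le e$. State $(h,b)$ has label $j_h$. If $h<e$, action $a$
leads to $(h+1,ab)$ at no cost. If $h=e$, it leads to $\bot$ at cost
$\frac12+ab\,c\,2^{e-1}/(16Z)\in[0,1]$. Let $\rho_0(\bot)=1/2$, and spread the
remaining mass uniformly over the other states.

Starting from $(1,+1)$, the value is a constant plus
$c\,x_{j_1}\cdots x_{j_e}/(16Z)$. For $h\ge2$, the values from $(h,+1)$ and
$(h,-1)$ sum to a constant. This gives the formula. The bound
$\mu^\pi\ge(1-\gamma)\rho_0$ always holds. A gadget state is visited at most once
and is reachable from at most seven start states, so
$\mu^\pi\le\frac72\rho_0$ there. Finally, $\mu^\pi(\bot)\le2\rho_0(\bot)$.
\end{proof}

\section{Main results}
\subsection{Linear convergence at depth three}
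Let $d\ge1$ be the dimension of $\Pi$. By linear programming we may identify
$\Pi$ with a full-dimensional polytope
\[
X=\{x\in\R^d: s_i(x)\ge0,\ i=1,\dots,m\},\qquad s_i(x)=\ip{a_i,x}-b_i,
\]
scale the constraints so that $s_i\le1$ on $X$, and find an interior point $x_1$.
Let $f$ be $V$ in these coordinates. Define
\[
B(x)=-\sum_i\log s_i(x)\ge0,\qquad G(x)=\nabla^2B(x),\qquad
\|u\|_x^2=u^\top G(x)u=\sum_i\frac{\ip{a_i,u}^2}{s_i(x)^2}.
\]
We have $B(x_1)\le\poly(|I|)$. For a positive definite matrix $M$, write
$\|u\|_M^2=u^\top Mu$.

Algorithm~\ref{alg} decreases $f/\tau+B$, and halves $\tau$ when it cannot. It
judges a step $u$ by
\[
U_{x,\tau}(u)=\frac{f(x+u)-f(x)}{\tau}+\ip{\nabla B(x),u}+\|u\|_x^2 .
\]
The difficulty is that the derivatives of $f/\tau$ grow without bound as
$\tau\to0$. The leading term of a cubic is odd, so if it is large compared with
the Hessian, it supplies a descent step. Otherwise a Newton step is reliable.

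\begin{algorithm}[t]
\caption{Barrier Policy Optimization}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $K\ge1$. Set $x=x_1$, $\tau=H$,
$\alpha=1/(576\lceil d^{3/2}\rceil)$ and $\kappa=\alpha^2/96$.
\FOR{$k=1,\dots,K$}
\STATE Let $M=\nabla^2f(x)/\tau+8G(x)$.
\IF{$M-4G(x)$ is not positive definite}
\STATE Find $u$ with $u^\top(M-4G(x))u\le0$ and $\|u\|_x\in[\frac14,\frac12]$.
The candidates are $\pm u$.
\ELSE
\STATE Find an $M$-orthogonal basis $e_1,\dots,e_d$ with
$\|e_i\|_M\in[\frac16,\frac13]$.
\STATE The candidates are all vectors $\pm e_i\pm e_j\pm e_l$ (indices may
repeat) and their halves.
\STATE If $g=\nabla f(x)/\tau+\nabla B(x)\ne0$, add a positive multiple of
$-M^{-1}g$ with $M$-norm in $[\frac\alpha{12},\frac\alpha6]$.
\ENDIF
\IF{some candidate $u$ has $U_{x,\tau}(u)\le-\kappa$}
\STATE Move to $x+u$, rounded to a dyadic grid on which rounding raises
$f/\tau+B$ by at most $\kappa/2$.
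\ELSE
\STATE Set $\tau\gets\tau/2$.
\ENDIF
\ENDFOR
\RETURN the best policy $\hat\pi$ visited.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:easy}
Suppose that the instance has decision depth at most three and satisfies
$(\nu,\epsvgd)$-VGD. For every $\epsilon\in(0,1)$, Algorithm~\ref{alg} reaches a
policy $\hat\pi\in\Pi$ with $V(\hat\pi)-V^\star(\Pi)\le\epsilon+\epsvgd$ within
\[
K=O\Big(d^3\Big(B(x_1)+\nu m\log\frac{2\nu mH}{\epsilon}\Big)\Big)
\]
iterations and $\poly(|I|,\nu,\log(1/\epsilon))$ bit operations.
\end{theorem}
The error floor is the same as that of CPI. The proof, in
Appendix~\ref{app:easy}, applies to any cubic on a polytope, with $H$ replaced by
a bound on its range.

\subsection{Hardness at depth four}
\begin{theorem}\label{thm:hard}
There are an absolute constant $C$ and a polynomial-time algorithm that maps an
SVL instance with parameters $n,T$ to an instance $(\mathcal M,\Pi)$ with the
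following properties.
\begin{enumerate}
\item[(i)] The MDP has two actions, $\gamma=1/2$ and deterministic transitions.
The class $\Pi$ is a state aggregation of decision depth at most four.
\item[(ii)] Every policy satisfies $\frac12\rho_0\le\mu^\pi\le4\rho_0$.
\item[(iii)] The class $\Pi$ satisfies $(1,0)$-VGD.
\item[(iv)] The string $u_T$ can be read in polynomial time from any
$\pi\in\Pi$ with $V(\pi)-V^\star(\Pi)\le(nT)^{-C}$.
\end{enumerate}
\end{theorem}
Running a policy optimization algorithm with $\epsilon=(nT)^{-C}$ gives the
following.

\begin{corollary}\label{cor}
Consider a proper, possibly randomized, algorithm that finds an
$\epsilon$-optimal member of $\Pi$ on all instances satisfying (i)--(iii).
\begin{enumerate}
\item[(a)] If it runs in time $\poly(|I|,\log(1/\epsilon))$, then SVL is solvable
in probabilistic polynomial time. This is impossible if sub-exponentially secure
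indistinguishability obfuscation and injective one-way functions exist.
\item[(b)] If it runs in time $\poly(|I|)\epsilon^{-c}$ for a constant $c>0$,
then SVL is solvable in time $\poly(n)T^{Cc}$.
\end{enumerate}
\end{corollary}
Part (b) concerns the stronger hypothesis that, for some $a>0$, SVL cannot be
solved in time $\poly(n)T^a$. Under it, no method with polynomial-time iterations
has error $\poly(|I|)K^{-b}$ once the constant $b$ is large enough. The exponents
in the rates of \citet{skm} might then be improved, but their polynomial form is
necessary. We do not determine the best exponent.

Some hardness assumption is unavoidable, since the problem is easy if
$\mathrm P=\mathrm{NP}$. Properness is also essential, since an unrestricted
optimal policy of a known tabular MDP is easy to compute. It is forced, for
example, when a memoryless agent observes only the labels.

\paragraph{Outline of the proof.}
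By Lemma~\ref{lem:mdp} it suffices to build a quartic. We turn the line into a
curve $c(t)$ that can be evaluated from any nearby point. We then define a smooth
function of $(t,x)$ whose descent direction advances $t$ on the curve and rewinds
$t$ far from it. A circuit of depth $O(\log(nT))$ computes this function, and
squared gate penalties turn the circuit into a quartic on a small cube.

At this stage $\nu$ may be as large as a power of $T$, because the gradient along
the curve is tiny. A tiny gradient still gives a large $\gap$ if there is room to
move far against it. We therefore replace the faces of the small cube by soft
walls, and optimize over a much larger cube. The details are in
Appendix~\ref{app:hard}.

\appendix
\section{Proof of Theorem~\ref{thm:easy}}\label{app:easy}
By Lemma~\ref{lem:poly}, $f$ is an explicit cubic. Let
$\bar f=V^\star(\Pi)+\epsvgd$. Every candidate has $\|u\|_x\le1/2$, because
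$\|u\|_x\le\|u\|_M/2$ in the second branch. So $x+u$ is interior. Since
$-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, moving to $x+u$ changes $f/\tau+B$ by at
most $U(u)=U_{x,\tau}(u)$.

\begin{lemma}\label{lem:cert}
If the algorithm halves $\tau$ at $x$, then $f(x)\le\bar f+3\nu m\tau$.
\end{lemma}
\begin{proof}
In the first branch,
$U(u)+U(-u)=u^\top\nabla^2f(x)u/\tau+2\|u\|_x^2\le-2\|u\|_x^2\le-1/8$, and the
algorithm moves. So we are in the second branch. Let $\Gamma$ be the homogeneous
cubic part of $f/\tau$, and put
\[
\psi(u)=U(u)+3\|u\|_x^2=\ip{g,u}+\tfrac12\|u\|_M^2+\Gamma(u).
\]
Every candidate has $\psi>-\kappa$.

\emph{The cubic term is small.} Let $u=e_i\pm e_j\pm e_l$, so that
$\|u\|_M\le1$. The odd part $o(u)=\ip{g,u}+\Gamma(u)$ satisfies
$o(u)-2o(u/2)=\frac34\Gamma(u)$. If $|\Gamma(u)|\ge4$, then one of
$\pm u,\pm u/2$ has $o\le-1$, and hence $\psi\le-1/2$. Therefore
$|\Gamma(u)|<4$. The symmetric trilinear form of $\Gamma$ satisfies
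\[
24\,\Gamma[e_i,e_j,e_l]=\sum_{s,s'\in\{\pm1\}}ss'\,\Gamma(e_i+se_j+s'e_l).
\]
So its entries in the normalized basis are at most $6^3\cdot16/24=144$ in
absolute value, and $|\Gamma(u)|\le144d^{3/2}\|u\|_M^3$ for all $u$. Thus
\begin{equation}\label{eq:sandwich}
\ip{g,u}+\tfrac14\|u\|_M^2\le\psi(u)\le\ip{g,u}+\tfrac34\|u\|_M^2
\qquad\text{when }\|u\|_M\le\alpha .
\end{equation}

\emph{A nearby point has a small gap.} Let $\theta=\|M^{-1}g\|_M$. If
$\theta\ge\alpha/4$, the last candidate has
$\psi(u)\le-\|u\|_M(\alpha/4-\alpha/8)\le-\kappa$. So $\theta<\alpha/4$. By
\eqref{eq:sandwich}, $\psi>0=\psi(0)$ on the sphere $\|u\|_M=\alpha$. Hence
$\psi$ has a critical point $u$ inside this sphere, and
$\psi(u)\ge-\alpha^2/4$. Put $x'=x+u$ and $\beta_i=\ip{a_i,u}/s_i(x)$, so that
$|\beta_i|\le\alpha/2$. The equation $\nabla\psi(u)=0$ reads
\[
\nabla f(x')=\tau\sum_i\frac{1-8\beta_i}{s_i(x)}\,a_i .
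\]
The coefficients are positive. So for every $y\in X$,
\[
\ip{\nabla f(x'),x'-y}
=\tau\sum_i(1-8\beta_i)\frac{s_i(x')-s_i(y)}{s_i(x)}
\le\tau\sum_i(1-8\beta_i)(1+\beta_i)\le2m\tau .
\]
VGD gives $f(x')\le\bar f+2\nu m\tau$. Finally,
$(f(x)-f(x'))/\tau=-\psi(u)-\sum_i\beta_i+4\|u\|_x^2\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Consider the iterations before the first visit to a point with
$f\le\bar f+\epsilon$. During them, the potential
$\Phi=(f(x)-\bar f)/\tau+B(x)$ is nonnegative. Initially it is at most
$1+B(x_1)$. By Lemma~\ref{lem:cert}, a halving raises $\Phi$ by at most $3\nu m$
and can occur only if $\tau>\epsilon/(3\nu m)$. So there are at most
$J=\lceil\log_2(3\nu mH/\epsilon)\rceil$ halvings. Each move lowers $\Phi$ by at
least $\kappa/2=\Omega(d^{-3})$. The iteration bound follows.

Throughout these iterations,
$\log(1/s_i(x))\le B(x)\le\Phi\le1+B(x_1)+3\nu mJ$ and $\tau\ge2^{-J}H$. Also,
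$s_i(x+u)\ge s_i(x)/2$ for every candidate. So a grid with
$\poly(|I|,\nu,\log(1/\epsilon))$ bits suffices for rounding, and the precision
can be chosen from the current $x$ and $\tau$. Rational symmetric elimination
yields either the vector in the first branch or the basis in the second. All
prescribed norms are attained by scaling with powers of two. Hence each iteration
takes polynomial time.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
\subsection{Analysis preliminaries}
The notation of this appendix is independent of Appendix~\ref{app:easy}. Fix an
SVL instance and let $\Lambda=nT\ge2$, so that $\log\Lambda=O(n)$. A quantity is
\emph{moderate} if its magnitude is $\Lambda^{O(1)}$, with an absolute constant
in the exponent. To choose a parameter \emph{small} means to set it to
$\Lambda^{-c}$, where $c$ is an absolute integer that is large enough given the
earlier choices. All such parameters are computable in polynomial time. Norms
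without a subscript are Euclidean or operator norms.

The walls will exert almost no force on a coordinate in $[-1,1]$, and an inward
force of uncontrolled size on any other coordinate. We anticipate this as
follows. For $z\in[-4,4]^N$, let $\mathcal N(z)$ be the cone of vectors $\lambda$
such that $\lambda_jz_j\ge0$ for all $j$, and $\lambda_j=0$ whenever $|z_j|\le1$.
Put
\[
\res_p(z)=\min_{\lambda\in\mathcal N(z)}\|\nabla p(z)+\lambda\|.
\]
Every minimizer of $p$ on $[-4,4]^N$ has residual zero.

\begin{definition}[Funnel]
Let $U\subset(-1,1)^N$ be a ball. A $C^3$ function $p$ on $[-4,4]^N$ is a
\emph{funnel with core $U$} if $p$ and its first three derivatives are moderate
and, for some moderate $M\ge1$,
\[
\nabla^2p\succeq I/M\ \text{ on }U,\qquad \res_p\ge1/M\ \text{ outside }U .
\]
\end{definition}

We use the function $\sigma(y)=\max\{y,0\}^{24}$. For an interval
$J=[a,a+24h]$, let
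\begin{equation}\label{eq:step}
\theta_J(y)=\frac1{24!\,h^{24}}\sum_{j=0}^{24}(-1)^j\binom{24}j\sigma(y-a-jh).
\end{equation}
This is the distribution function of $a$ plus a sum of $24$ independent uniform
variables on $[0,h]$. It increases from $0$ on the left of $J$ to $1$ on the
right of $J$.

\subsection{A verifiable walk}
\begin{lemma}\label{lem:walk}
There are $m=\poly(n)$, a moderate $L=2^\ell$, and vertices
$v_0,\dots,v_L\in\{\pm\frac12\}^m$ with the following properties.
\begin{enumerate}
\item[(i)] Consecutive vertices differ in at most one coordinate.
\item[(ii)] $v_i=v_0$ for $i\le L/2$, and $v_i=v_L$ for $i\ge17L/32$.
\item[(iii)] The vertex $v_0$ is computable in polynomial time, and $v_L$
contains $u_T$ at known positions.
\item[(iv)] In polynomial time one can build a Boolean circuit of fan-in two and
depth $O(\log\Lambda)$ that decides, given $(i,v)$, whether $v=v_i$.
\end{enumerate}
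\end{lemma}
\begin{proof}
We work with bits and subtract $1/2$ at the end. The first part is the pebbling
argument used by \citet{akv} and \citet{bpr}. Let $b=\lceil\log_2T\rceil$, and
redefine $u_j=u_T$ for $j>T$. Use an input register holding $u_0$, an output
register, and work registers $R_1,\dots,R_b$. All but the first start at zero.

We define a procedure $P_k(a,A,A')$ for registers $A,A'$ outside
$R_1,\dots,R_k$. If $A$ holds $u_a$ and $R_1,\dots,R_k$ are zero, it XORs
$u_{a+2^k}$ into $A'$ and restores all other registers. For $k=0$ it is a single
move. For $k\ge1$ it runs
\[
P_{k-1}(a,A,R_k),\qquad P_{k-1}(a+2^{k-1},R_k,A'),\qquad P_{k-1}(a,A,R_k).
\]
Running $P_b$ with $a=0$ from the input to the output register gives
configurations $w_0,\dots,w_{3^b}$, the last of which contains $u_T$. In $w_i$,
each register is blank or holds some $u_j$. Following the ternary digits of $i$
through the recursion determines which registers are blank, the indices $j$, and
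the two adjacent moves. Each move is its own inverse. So $\mathsf{Ver}$ and
$\mathsf{Next}$ give a polynomial-size circuit $\mathsf W$ of fan-in two that
accepts $(i,w)$ exactly when $w=w_i$, and in that case outputs $w_{i\pm1}$ where
defined.

We now reduce the depth. Let $\tau_i$ list the values of all wires of
$\mathsf W(i,w_i)$, including the inputs, in topological order. Pad its length to
a power of two $q$. A vertex consists of two blocks of $q$ bits, initially
$(\tau_0,0)$. At the start of stage $i$, where $0\le i<3^b$, one block holds
$\tau_i$ and the other is zero. Write $\tau_{i+1}$ into the zero block from left
to right, one bit per step. Then erase $\tau_i$ from right to left.

At every step, one block is complete and the other holds a prefix, of known
length, of an adjacent list. To verify the complete block, check its index, each
of its gates, and its accepting bit. Its outputs then provide the correct input
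for the other block. In that block, check each bit of the prefix against this
input or against its gate, and check that the remaining bits are zero. These
checks run in parallel in depth $O(\log n)$.

Finally, let $L$ be the least power of two that is at least $64q3^b$. Start the
walk at time $L/2$ and keep it constant before and after. Recovering the stage
and the prefix length from the time index takes depth $O(\log L)$.
\end{proof}

\subsection{A smooth funnel}
For $t\in[-4,4]$, let $\phi=\phi(t)=\frac L\pi\arccos(-t/4)\in[0,L]$. For
$0\le i<L$ and $\phi\in[i-\frac14,i+\frac54]$, define
\begin{equation}\label{eq:curve}
c(t)=v_{i+1}+\theta_{[-1/2,1/2]}\big((-1)^i\cos\pi\phi\big)\,(v_i-v_{i+1}).
\end{equation}
These formulas agree on overlaps, because $c(t)=v_j$ whenever $\phi$ is within
$1/4$ of an integer $j$. The function $\cos\pi\phi$ is the Chebyshev polynomial
of degree $L$ in $-t/4$. So $c$ is $C^3$, with moderate derivatives. It takes
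values in $[-\frac12,\frac12]^m$. Since $\phi(0)=L/2$ and $\phi(1/2)>17L/32$, we
have $c(t)=v_0$ for $t\le0$ and $c(t)=v_L$ for $t\ge1/2$.

Let $\Psi(y)=1-\sigma(1-16y)$. For $(t,x)\in[-4,4]^{1+m}$, define
\[
f(t,x)=4(t+5)\Psi(\|u\|^2)+\sigma(-t)\|u\|^2+(t-\tfrac34)^2,
\qquad\text{where } u=x-c(t).
\]

\begin{lemma}\label{lem:funnel}
The function $f$ is a funnel whose core has center $\xi^\star=(\frac34,v_L)$ and
radius at most $1/16$.
\end{lemma}
\begin{proof}
The derivative bounds follow from those of $c$. The Hessian at $\xi^\star$ is
diagonal, with entries at least $2$. So $\nabla^2f\succeq I$ on a ball $U$ of
small radius about $\xi^\star$. With
$k=4(t+5)\Psi'(\|u\|^2)+\sigma(-t)\ge0$, we have
\[
\nabla_xf=2ku,\qquad
\partial_tf=4\Psi(\|u\|^2)-\sigma'(-t)\|u\|^2+2(t-\tfrac34)-\ip{\nabla_xf,c'(t)}.
\]
Let $\tau$ be small, and suppose $\|\nabla f+\lambda\|\le\tau$ for some
$\lambda\in\mathcal N(t,x)$. If $|x_j|>1$, then $u_j$ has the sign of $x_j$. So
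$\lambda$ cannot cancel any coordinate of $\nabla_xf$, and
$\|\nabla_xf\|=2k\|u\|\le\tau$.

Suppose $\|u\|\ge\sqrt\tau$. Then $k\le\sqrt\tau$, which forces both
$1-16\|u\|^2\le\tau^{1/48}$ and $-t\le\tau^{1/48}$. Since $\|u\|^2$ and $\|c'\|$
are moderate and $\tau$ is small, we get $t\ge-1/4$ and $\partial_tf\ge1$. But
$t\ge-1/4$ gives $\lambda_t\ge0$, a contradiction.

Hence $\|u\|<\sqrt\tau$, and $|2(t-\frac34)+\lambda_t|$ is at most a moderate
multiple of $\tau$. If $\lambda_t\neq0$, it has the sign of $t-\frac34$. So the
same bound holds for $|t-\frac34|$. In particular $c(t)=v_L$, and $(t,x)\in U$.
\end{proof}

\subsection{Computing the funnel by a shallow circuit}
In an \emph{arithmetic circuit}, each gate is a rational polynomial of degree at
most two in at most two earlier gates or inputs. We call the circuit
\emph{shallow} if it has size $\poly(n)$ and depth $O(\log\Lambda)$, and its
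coefficients and its gate values on the domain are bounded by an absolute
constant. An \emph{extended} shallow circuit may also use $\sigma$-gates, at most
$O(1)$ on any path. By the chain rule and induction on $d$, the partial
derivatives of order at most three of a gate at depth $d$ are $2^{O(d)}$, and
hence moderate. The same holds for derivatives with respect to additive errors
at the gates, as long as the gate values stay bounded.

Averages and products of numbers in $[-1,1]$ are computed by binary trees.
Boolean gates are replaced by their multilinear extensions, which preserve
$[0,1]$. Multiplication by a moderate constant, when the result is bounded, is
split into $O(\log\Lambda)$ bounded factors. In particular, \eqref{eq:step} is
available whenever $1/h$ is moderate.

\begin{lemma}\label{lem:exact}
In polynomial time one can build an extended shallow circuit that computes $f/m$
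exactly.
\end{lemma}
\begin{proof}
We have $\sigma(-t)\|u\|^2=\sigma(-t)\|x-v_0\|^2$. So it suffices to compute
$\chi=\sigma(1-16\|x-c(t)\|^2)\in[0,1]$.

Let $y_j=\cos(\pi\phi/2^j)$. These numbers are computed from $y_\ell=-t/4$ and
$y_{j-1}=2y_j^2-1$. Put $Y=(y_1,\dots,y_\ell,x_1,\dots,x_m)$ and
$\kappa=1/(4L)$. Call a bit vector $b$ a \emph{rounding} of $Y$ if $b_j=1$
whenever $Y_j\ge\kappa$, and $b_j=0$ whenever $Y_j\le-\kappa$.

\emph{Any rounding suffices to compute $\chi$.} As functions of $\phi\in[0,L]$,
the numbers $y_1,\dots,y_\ell$ vanish only at $1,\dots,L-1$, and exactly one of
them vanishes at each of these integers. Their sign pattern on $(i,i+1)$ is the
reflected Gray code of $i$. If $|y_j|<\kappa$, then $\phi$ is within $1/4$ of a
zero of $y_j$. So the first $\ell$ bits of a rounding encode an index $i$ with
$\phi\in[i-\frac14,i+\frac54]$. Prefix XORs recover $i$.

The remaining bits specify a vertex $v\in\{\pm\frac12\}^m$. If $\chi\ne0$, then
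$\|x-c(t)\|<1/4$, so $v$ agrees with $v_i$ and $v_{i+1}$ wherever those two
agree. Both are then within Hamming distance one of $v$. Use
Lemma~\ref{lem:walk}(iv) to test all $m+1$ such vertices against $i$ and $i+1$ in
parallel. If either search fails, output $0$. Otherwise compute $c(t)$ from
\eqref{eq:curve} and $y_0$, and output
$(16m)^{24}\sigma\big(\frac1{16m}-\frac1m\|x-c(t)\|^2\big)$. We implement the two
cases by multiplying the last expression by a success bit. This gives an extended
shallow circuit $E(t,x,b)$. It takes values in $[0,1]$ for all
$b\in[0,1]^{\ell+m}$, and equals $\chi$ when $b$ is a rounding.

\emph{Producing a rounding.} Choose $\ell+m+1$ disjoint intervals of length
$\kappa/(\ell+m+1)$ inside $(-\kappa,\kappa)$. Split the $a$-th into consecutive
thirds $J_a^-,J_a,J_a^+$, and put
\[
b^a_j=\theta_{J_a}(Y_j),\qquad
\omega_a=\prod_j\big(1-\theta_{J_a^-}(Y_j)+\theta_{J_a^+}(Y_j)\big)\in[0,1].
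\]
If $\omega_a\ne0$, then no $Y_j$ lies in $J_a$, and $b^a$ is a rounding. One of
the intervals contains no $Y_j$ at all, and for it $\omega_a=1$. Hence the
nonnegative weights $\omega_a\prod_{a'<a}(1-\omega_{a'})$ sum to one, and
\[
\chi=\sum_a\omega_a\prod_{a'<a}(1-\omega_{a'})\;E(t,x,b^a).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:approx}
In polynomial time one can build a shallow circuit, without $\sigma$-gates, that
computes a funnel $\tilde f$ with the same core as $f$.
\end{lemma}
\begin{proof}
Let $s_k$ be the $k$-fold iterate of $s(y)=(3y-y^3)/2$ on $[-1,1]$, and put
$\sigma_k(y)=y^{24}(1+s_k(y))/2$. This polynomial has a circuit of size $O(k)$
with bounded gates. For $y\in[0,1]$,
\[
1-s(y)=(1-y)^2(1+y/2)\le(1-y)^{3/2}.
\]
Hence $e=\sigma-\sigma_k$ satisfies
$|e(y)|\le|y|^{24}\exp(-(3/2)^k|y|)=O((2/3)^{24k})$. Induction gives
$|s_k^{(j)}|\le3^{jk}$ for $j\le3$, so $|e'''|=O(27^k)$. One-sided finite
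differences with step $h=54^{-k}$ now give
\[
\|e\|_{C^2}=O\big(h^{-2}\|e\|_\infty+h\|e'''\|_\infty\big)=O(2^{-k}).
\]
By homogeneity of $\sigma$, the same accuracy is available on any fixed bounded
interval.

Substitute this approximation for every $\sigma$-gate in Lemma~\ref{lem:exact}.
By induction along the original circuit, each gate changes in $C^2$ norm by at
most $2^{-k}$ times a moderate factor that is independent of $k$. Take
$k=O(\log\Lambda)$ large enough. Then the gates stay bounded, and the gradient
and Hessian of the output change by less than half the lower bound in the funnel
property of $f/m$. Each path meets $O(1)$ substituted gates, so the depth remains
$O(\log\Lambda)$.
\end{proof}

\subsection{From the circuit to a quartic}
\begin{lemma}\label{lem:quartic}
In polynomial time one can build a funnel $p$ that is a polynomial of degree at
most four in $N=\poly(n)$ variables, with moderate coefficients. At every point
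of its core, the first $1+m$ coordinates are within distance $1/8$ of
$\xi^\star$.
\end{lemma}
\begin{proof}
Insert copying gates in the circuit of Lemma~\ref{lem:approx}, so that each gate
reads only from the previous layer. The inputs $\xi=(t,x)$ form layer zero.
Rescale the gates by an absolute constant so that their values lie in
$[-\frac12,\frac12]$. The output, which we still call $\tilde f$, is a funnel.
Let $U$ be its core and $M$ its constant.

Let $z\in[-4,4]^N$ consist of $\xi$ and one variable $z_j$ for each gate. Gate
$j$ has depth $d_j$, polynomial $q_j$, and error $g_j=z_j-q_j(z)$. Let
$C_0\ge1$ be an absolute bound on the first partial derivatives of the $q_j$ on
the cube, and put $\beta=6C_0$. Define
\[
p(z)=\sum_jw_jg_j^2+\delta z_{\rm out},\qquad
w_j=1+C_0\beta\sum_{l\text{ reads }j}w_l .
\]
The weights are moderate, since the total weight of a layer is at most $N$ plus
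$2C_0\beta$ times that of the next. We will choose $\delta$ small, and then
$\tau\le\delta$ small. Suppose that $\|\nabla p(z)+\lambda\|\le\tau$ for some
$\lambda\in\mathcal N(z)$.

\emph{The gate errors are small.} Let $\bar z$ be the correct evaluation on
input $\xi$. Let gate $j$ attain $E=\max_l|g_l|\beta^{-d_l}$. Induction on depth
gives
\[
|q_l(z)-q_l(\bar z)|\le\tfrac12E\beta^{d_l},\qquad
|z_l-\bar z_l|\le\tfrac32E\beta^{d_l},
\]
because $2C_0\cdot\frac32=\beta/2$. For $l=j$, this shows that $z_j-\bar z_j$
has the sign of $g_j$. If $\lambda_j\ne0$, then $|z_j|>1>|\bar z_j|$, so
$z_j-\bar z_j$ also has the sign of $\lambda_j$. Thus $\lambda_jg_j\ge0$. Every
gate $l$ that reads $j$ has $|g_l|\le\beta|g_j|$. The $j$-th coordinate of
$\nabla p+\lambda$ therefore gives
\[
2w_j|g_j|\le|2w_jg_j+\lambda_j|
\le2C_0\beta|g_j|\sum_{l\text{ reads }j}w_l+\delta+\tau .
\]
So $|g_j|\le\delta$, and $\|g\|$ is at most a moderate multiple of $\delta$, with
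a factor independent of $\delta$.

\emph{The input lies in $U$.} Let $Z(\xi,g)$ be the point with input $\xi$ and
errors $g$. This is a polynomial change of coordinates, and
$Z_{\rm out}(\xi,0)=\tilde f(\xi)$. Independently of $\delta$, choose a moderate
$B\ge1$ and a small $\varrho\le1/(2MB)$ with the following property. For
$\|g\|\le\varrho$, the gate coordinates of $Z$ lie in $[-\frac34,\frac34]$, and
the first three derivatives of $Z$ have norm at most $B$. Now choose
$\delta\le1/(8MB^2)$ so small that the previous paragraph gives
$\|g\|\le\varrho$. Then $\lambda$ vanishes on the gates. In the new coordinates,
$p$ becomes
\[
P(\xi,g)=\sum_jw_jg_j^2+\delta Z_{\rm out}(\xi,g).
\]
The chain rule gives
$\|\delta\nabla_\xi Z_{\rm out}(\xi,g)+\lambda_\xi\|\le2B\tau$. Since
$\mathcal N(\xi)$ is a cone, we get
$\res_{\tilde f}(\xi)\le2B\tau/\delta+B\varrho<1/M$ for small $\tau$. So
$\xi\in U$, and $\lambda=0$.

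\emph{The new core.} On $\Omega=U\times\{\|g\|\le\varrho\}$, the Hessian of $P$
in a direction $(a,b)$ is at least
\[
\frac{\delta}{2M}\|a\|^2-2\delta B\|a\|\|b\|+(2-\delta B)\|b\|^2
\ \ge\ \frac\delta{4M}\big(\|a\|^2+\|b\|^2\big).
\]
Let $z^\circ$ minimize $p$ on the cube. It has residual zero. By what we have
shown, it lies in $Z(\Omega)$ and $\nabla p(z^\circ)=0$. Strong convexity of $P$
on $\Omega$ now shows that every $z$ with $\res_p(z)\le\tau$ satisfies
$\|z-z^\circ\|\le4MB^2\tau/\delta$. At the critical point we have
$\nabla^2P=DZ^\top\nabla^2p\,DZ$, so
$\nabla^2p(z^\circ)\succeq\delta I/(4MB^2)$. The third derivatives of $p$ are
moderate, so half of this bound holds on a ball about $z^\circ$ of small radius,
at most $1/16$. Take this ball as the core. For small $\tau$, it contains every
point of residual at most $\tau$.
\end{proof}

\subsection{Soft walls and gradient dominance}
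\begin{lemma}\label{lem:wall}
Let $p$ be as in Lemma~\ref{lem:quartic}, with core $U$ and constant $M$. In
polynomial time one can build a quartic $F$ in $D=\poly(n)$ variables with
moderate coefficients, and a moderate $R$, such that $F$ satisfies $(1,0)$-VGD on
$[-R,R]^D$. Moreover, there is a small $\epsilon_0$ with the following property.
If $y\in[-R,R]^D$ and $F(y)-\min F\le\epsilon_0$, then doubling $N$ specified
coordinates of $y$ gives a point of $U$.
\end{lemma}
\begin{proof}
Use variables $y_{i,j}$ for $1\le i\le N$ and $0\le j\le k$, so that
$D=N(k+1)$. Put
\[
z_i=2y_{i,0},\qquad y_{i,k+1}=0,\qquad e_{i,j}=y_{i,j}^2-y_{i,j+1},\qquad
F(y)=\sum_{i,j}e_{i,j}^2+\eta\,p(z).
\]
Choose $\eta$ small, so that the absolute values of the coefficients of
$\eta p$, as a polynomial in $y$, sum to at most $1/8$. Next choose
$k=O(\log\Lambda)$, and then a small $\zeta_0$, such that
\begin{equation}\label{eq:choice}
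4^k\zeta_0\le\tfrac1{20},\qquad
\sqrt N\,\big(2^{-k}+12\cdot4^k\zeta_0\big)<\eta/M .
\end{equation}
Write $Y=\|y\|_\infty$ and $\zeta=\|\nabla F(y)\|_\infty$. The partial
derivatives are
\begin{equation}\label{eq:partials}
\partial_{i,0}F=4y_{i,0}e_{i,0}+2\eta\,\partial_ip(z),\qquad
\partial_{i,j}F=4y_{i,j}e_{i,j}-2e_{i,j-1}\quad(j\ge1).
\end{equation}

\emph{Step 1: far from the origin.} Suppose $Y\ge2$. At a coordinate of largest
magnitude, \eqref{eq:partials} gives
$\zeta\ge4Y^3-6Y^2-Y^3/2\ge4$. Let $F_r$ be the homogeneous part of $F$ of degree
$r$. Since $F_4\ge\frac78Y^4$, the function $F$ attains its minimum $F^\star$
over $\R^D$ at some $y^\star$. We have just shown that $\|y^\star\|_\infty<2$, so
$F^\star\ge-2$. For $Y\ge4D$, Euler's identity gives
\[
\ip{\nabla F(y),y}-F(y)=3F_4+2F_3+F_2-F_0\ge2Y^4-(5D+1)Y^3\ge2 .
\]
Therefore
\begin{equation}\label{eq:outer}
F(y)-F^\star\le\ip{\nabla F(y),y}\qquad\text{when }Y\ge4D .
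\end{equation}

\emph{Step 2: a small gradient forces $z\in U$.} Suppose $\zeta\le\zeta_0$. Then
$Y<2$, so $z\in[-4,4]^N$. Put $a=4^k\zeta$. Fix $i$ and omit it from the
notation. By \eqref{eq:partials},
\begin{equation}\label{eq:chain}
|e_{j-1}-2y_je_j|\le\zeta/2\qquad(1\le j\le k).
\end{equation}
We claim that $e_j\ge-a$ for all $j$. Indeed, $e_k=y_k^2\ge0$. Suppose
$e_j\ge-a'$ with $a'\ge0$. If $y_j\ge0$, then \eqref{eq:chain} gives
$e_{j-1}\ge-4a'-\zeta/2$. If $y_j<0$, then $e_{j-1}=y_{j-1}^2-y_j>0$. Downward
induction proves the claim.

Next, $|y_j|\le y_{j-1}^2+5a$ for $1\le j\le k$. For $y_j\ge0$ this follows from
$e_{j-1}\ge-a$. For $y_j<0$ we have
$|y_j|\le e_{j-1}\le2y_je_j+\zeta/2\le5a$. Now suppose $|y_0|\le1/2$. Since
$a\le1/20$, induction gives $|y_j|\le1/2$ and $|y_j|\le|y_{j-1}|/2+5a$. Hence
$|y_k|\le2^{-k}+10a$. By \eqref{eq:chain} again,
$|e_0|\le e_k+k\zeta/2\le2^{-k}+11a$.

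Define $\lambda_i=2y_{i,0}\max\{e_{i,0},0\}/\eta$ if $|z_i|>1$, and
$\lambda_i=0$ otherwise. Then $\lambda\in\mathcal N(z)$. In both cases,
\eqref{eq:partials} and the bounds above give
$|\partial_ip(z)+\lambda_i|\le(2^{-k}+12a)/\eta$. By \eqref{eq:choice},
$\res_p(z)<1/M$, so $z\in U$.

\emph{Step 3: the gradient bounds the suboptimality.} Let
\[
\bar F(y)=\sum_{i,j}\max\{e_{i,j},0\}^2+\eta\,p(z)\ \le\ F(y).
\]
Each $e_{i,j}$ is convex. So $\bar F$ is $C^1$ and convex on the convex set
$\{y:z\in U\}$. Suppose $\zeta\le\zeta_0$. By Step 2, this set contains both $y$
and $y^\star$. The bounds $e_{i,j}\ge-a$ and $Y<2$ give
$F(y)\le\bar F(y)+Da^2$ and $\|\nabla\bar F(y)\|_\infty\le\zeta+10a\le11a$.
Hence
\[
F(y)-F^\star\le\ip{\nabla\bar F(y),y-y^\star}+Da^2\le45D\,4^k\zeta .
\]
If instead $\zeta>\zeta_0$ and $Y\le4D$, then $F(y)-F^\star$ and $1/\zeta$ are
both moderate. So for some moderate $M'$,
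\begin{equation}\label{eq:inner}
F(y)-F^\star\le M'\|\nabla F(y)\|_\infty\qquad\text{when }Y\le4D .
\end{equation}

\emph{Step 4: the large cube.} Let $R=4D+M'$. If $Y\le4D$, any one coordinate
can move by $M'$ in either direction within $[-R,R]^D$. So
$\gap(y)\ge M'\|\nabla F(y)\|_\infty$, and \eqref{eq:inner} gives
$F(y)-F^\star\le\gap(y)$. If $Y\ge4D$, compare $y$ with the origin and use
\eqref{eq:outer}. This proves $(1,0)$-VGD.

Finally, let $B\ge1$ be a moderate bound on $\|\nabla^2F\|$ over
$[-R-1,R+1]^D$. If $y\in[-R,R]^D$ has $\zeta>\zeta_0$, then a coordinate step of
length $\zeta_0/B$ lowers $F$ by more than $\zeta_0^2/(2B)$. Recall that
$F^\star$ is the minimum over all of $\R^D$. So
$F(y)-F^\star\le\epsilon_0\le\zeta_0^2/(2B)$ implies $\zeta\le\zeta_0$, and then
$z\in U$ by Step 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:mdp} to $x\mapsto F(Rx)$, whose coefficients are moderate.
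This gives (i) and (ii). It also shows that $V$ on $\Pi$ equals a constant plus
$F$ divided by a moderate positive number. Lemma~\ref{lem:wall} therefore gives
(iii). For a large enough absolute $C$, a policy in $\Pi$ with suboptimality at
most $\Lambda^{-C}$ corresponds to a point with $F(y)-F^\star\le\epsilon_0$. By
Lemmas~\ref{lem:wall} and~\ref{lem:quartic}, specified coordinates of $2y$ are
within $1/8$ of $v_L\in\{\pm\frac12\}^m$. Their signs determine $v_L$, and hence
$u_T$. This proves (iv).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Abbot et al.(2004)]{akv} T.~Abbot, D.~Kane, P.~Valiant. On algorithms
for Nash equilibria. Manuscript, 2004.
\bibitem[Agarwal et al.(2021)]{akl} A.~Agarwal, S.~Kakade, J.~Lee, G.~Mahajan.
On the theory of policy gradient methods: optimality, approximation, and
distribution shift. \emph{JMLR}, 2021.
\bibitem[Agarwal et al.(2022)]{abs} N.~Agarwal, B.~Bullins, K.~Singh.
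Variance-reduced conservative policy iteration. arXiv:2212.06283.
\bibitem[Ahmadi and Hall(2026)]{ah} A.~A.~Ahmadi, G.~Hall. On approximate
computation of critical points. arXiv:2601.21917.
\bibitem[Ahmadi and Zhang(2022)]{az} A.~A.~Ahmadi, J.~Zhang. Complexity aspects
of local minima and related notions. \emph{Advances in Mathematics}, 2022.
\bibitem[Alfano et al.(2023)]{alfano} C.~Alfano, R.~Yuan, P.~Rebeschini. A novel
framework for policy mirror descent with general parameterization and linear
convergence. \emph{NeurIPS}, 2023.
\bibitem[Babichenko and Rubinstein(2021)]{bab} Y.~Babichenko, A.~Rubinstein.
Settling the complexity of Nash equilibrium in congestion games. \emph{STOC},
2021.
\bibitem[Bennett(1989)]{bennett} C.~Bennett. Time/space trade-offs for
reversible computation. \emph{SIAM J.\ Comput.}, 1989.
\bibitem[Bhandari and Russo(2024)]{br} J.~Bhandari, D.~Russo. Global optimality
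guarantees for policy gradient methods. \emph{Operations Research}, 2024.
\bibitem[Bitansky et al.(2015)]{bpr} N.~Bitansky, O.~Paneth, A.~Rosen. On the
cryptographic hardness of finding a Nash equilibrium. \emph{FOCS}, 2015.
\bibitem[Cesani et al.(2026)]{cpr} L.~Cesani, M.~Papini, M.~Restelli.
Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
\bibitem[Daskalakis et al.(2009)]{dgp} C.~Daskalakis, P.~Goldberg,
C.~Papadimitriou. The complexity of computing a Nash equilibrium.
\emph{SIAM J.\ Comput.}, 2009.
\bibitem[Fearnley et al.(2024)]{fghs} J.~Fearnley, P.~Goldberg, A.~Hollender,
R.~Savani. The complexity of computing KKT solutions of quadratic programs.
\emph{STOC}, 2024.
\bibitem[Hub\'a\v{c}ek and Yogev(2017)]{hy} P.~Hub\'a\v{c}ek, E.~Yogev. Hardness
of continuous local search: query complexity and cryptographic lower bounds.
\emph{SODA}, 2017.
\bibitem[Kakade and Langford(2002)]{kl} S.~Kakade, J.~Langford. Approximately
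optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Kojima et al.(1991)]{kmny} M.~Kojima, N.~Megiddo, T.~Noma, A.~Yoshise.
\emph{A Unified Approach to Interior Point Algorithms for Linear
Complementarity Problems}. Springer, 1991.
\bibitem[Krentel(1990)]{krentel} M.~Krentel. On finding and verifying locally
optimal solutions. \emph{SIAM J.\ Comput.}, 1990.
\bibitem[Masiha et al.(2026)]{mkt} S.~Masiha, N.~Kiyavash, P.~Thiran. Sharp
first-order lower bounds under $\alpha$-Polyak--{\L}ojasiewicz conditions.
arXiv:2606.28278.
\bibitem[Nesterov and Nemirovskii(1994)]{nn} Y.~Nesterov, A.~Nemirovskii.
\emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem[Sherman et al.(2025a)]{skm0} U.~Sherman, T.~Koren, Y.~Mansour.
Convergence of policy mirror descent beyond compatible function approximation.
arXiv:2502.11033.
\bibitem[Sherman et al.(2025b)]{skm} U.~Sherman, T.~Koren, Y.~Mansour.
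Convergence and sample complexity of first-order methods for agnostic
reinforcement learning. arXiv:2507.04406.
\bibitem[Slot et al.(2025)]{ssw} L.~Slot, D.~Steurer, M.~Wiedmer. Hesse's
redemption: efficient convex polynomial programming. arXiv:2511.03440.
\bibitem[Vlassis et al.(2012)]{vlb} N.~Vlassis, M.~Littman, D.~Barber. On the
computational complexity of stochastic controller optimization in POMDPs.
\emph{ACM Trans.\ Comput.\ Theory}, 2012.
\bibitem[Xiao(2022)]{xiao} L.~Xiao. On the convergence rates of policy gradient
methods. \emph{JMLR}, 2022.
\bibitem[Ye(1998)]{ye} Y.~Ye. On the complexity of approximating a KKT point of
quadratic programming. \emph{Mathematical Programming}, 1998.
\bibitem[Yuan et al.(2023)]{yuan} R.~Yuan, S.~Du, R.~Gower, A.~Lazaric, L.~Xiao.
Linear convergence of natural policy gradient methods with log-linear policies.
\emph{ICLR}, 2023.
\end{thebibliography}
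\end{document}
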